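# Individually Fair $k$-means with Fairness Factor Below 3 in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness asks that every point have a center within a radius set by the local density of the data. We study individually fair $k$-means in Euclidean space of arbitrary dimension. Cui, Feng, and Huang obtained cost ratio $62$ and fairness factor $7$ in $O(nd\cdot\mathrm{poly}(k))$ time. The best fairness factor known with constant cost ratio is $3$, even when any polynomial running time is allowed. We give an $(O(1/\varepsilon^2),\,1+\sqrt3+\varepsilon)$-bicriteria approximation that runs in $O(ndk+\mathrm{poly}(k))$ time, where $1+\sqrt3<2.733$. It replaces the disjoint anchor zones of earlier work by overlapping zones and rounds a linear program over their edge covers. For fairness parameter $\alpha\ge1$, a variant reaches fairness factor $2+1/\alpha+\varepsilon$ with cost ratio $O(\alpha^2/\varepsilon^4)$. We also give a linear-time local search with guarantee $(9+\varepsilon,\,6.7)$, which improves both coordinates of $(62,7)$.

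## Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from a dataset $P\subseteq\mathbb R^d$ to the centers. Because the objective is a sum, an optimal solution may serve some individuals very badly.

Jung, Kannan, and Lutz (2020) therefore gave each point $p$ a fair radius $\delta(p)$, the radius of the smallest ball around $p$ that holds $n/k$ points. A $(\beta,\eta)$-bicriteria approximation costs at most $\beta$ times the best fair solution and stretches each radius by a factor of at most $\eta$. Mahabadi and Vakilian (2020) obtained an $(O(1),7)$ guarantee by local search. Later work improved the cost, the fairness, or the running time, as Table 1 shows.

| Reference | $k$-means cost | Fairness | Time |
|---|---|---|---|
| Negahbani and Chakrabarty 2021 | $16$ | $8$ | polynomial |
| Vakilian and Yalçıner 2022 | $256+\varepsilon$ | $3$ | polynomial |
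| Bateni et al. 2024 | $O(1)$ | $6$ | near-linear in $n$ |
| Cui, Feng, and Huang 2026 | $62$ | $7$ | $O(nd\cdot\mathrm{poly}(k))$ |
| **Theorem 1** | $O(1/\varepsilon^2)$ | $1+\sqrt3+\varepsilon$ | $O(ndk+\mathrm{poly}(k))$ |
| **Theorem 2** ($\alpha\ge1$) | $O(\alpha^2/\varepsilon^4)$ | $2+1/\alpha+\varepsilon$ | $O(ndk+\mathrm{poly}(k))$ |
| **Theorem 3** (fixed $\varepsilon$) | $9+\varepsilon$ | $6.7$ | $O(nd\cdot\mathrm{poly}(k))$ |

Table 1: Guarantees for individually fair $k$-means.

For the $k$-median objective, Wu, Feng, and Wang reach fairness $2+\varepsilon$ when the doubling dimension is fixed. Liu, Xu, and Zhang claimed fairness $2$ in general metrics, using a facility location subroutine. Dabas, Khuller, and Maiti (2026) discuss both works. They refute that subroutine and show that factor $3$ is optimal for metric facility location unless $\mathrm P=\mathrm{NP}$.

Two limitations remain in Euclidean space of arbitrary dimension.

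1. To our knowledge, no polynomial-time algorithm combines constant cost with a fairness factor below $3$. The standard reduction selects disjoint balls around anchor points and opens a center in each. A point may then be two radii from its anchor and three from the center. Better algorithms for the resulting matroid problem lower only the cost.
2. The linear-time cost ratio $62$ is far above the polynomial-time ratio $16$.

Firstly, we let the balls overlap. If the anchors are $\sqrt3$ radii apart, no location lies in three balls, so meeting all balls is an edge cover problem. This observation is due to Nagarajan, Schieber, and Shachnai (2020) for Euclidean $k$-supplier. Lee, Nagarajan, and Wang (2021) extended it to unequal radii. Neither work bounds a clustering cost, and the constraints that control this cost do not in general fit into a matching problem. Our step is to truncate distances at a small fraction of the local anchor scale. The filtering of Charikar et al. (2002) and the pairing of Charikar and Li (2012) then produce groups so small that each acts as a single edge.

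Secondly, we use the fact that an anchor has $n/k$ points within its fair radius. If its center is noticeably farther away, those points pay for moving the center onto the anchor. This improves the fairness factor further when $\alpha\ge1.37$.

Finally, we recover the ratio $9+\varepsilon$ that Kanungo et al. (2004) proved for unconstrained local search (see also Beretta et al. 2023). Cui, Feng, and Huang observe that fair optimal centers need not be centroids, and they replace the centroid identity by a weaker inequality. We keep the identity by defining capture through the centroids of the optimal clusters. The distance from an optimal center to its centroid then helps pay for the changes that fairness requires.

Our contributions are the following.

- Constant cost with fairness factor $1+\sqrt3+\varepsilon$ in linear time (Theorem 1). This is the main result.
- Constant cost with fairness factor $2+1/\alpha+\varepsilon$ for every fixed $\alpha\ge1$ (Theorem 2).
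- A linear-time $(9+\varepsilon,6.7)$-bicriteria approximation (Theorem 3).

These guarantees come from different algorithms. The cost constants in Theorems 1 and 2 are large, and we do not obtain cost below $62$ together with fairness below $3$.

## Preliminaries

Let $|P|=n\ge k$. We write $\rho$ for Euclidean distance and $B(x,R)$ for a closed ball. For a set $Q$ with positive weights $w$, let $\mathrm{cost}(Q,C)=\sum_{q\in Q}w(q)\rho^2(q,C)$, and let $\mu(Q)$ be the weighted centroid. Points of $P$ have weight $1$.

**Definition 1 (Fair Radius).** $\delta(p)$ is the least $R\ge 0$ with $|B(p,R)\cap P|\ge\lceil n/k\rceil$.

**Definition 2 ($\alpha$-Fairness).** A set $C$ is $\alpha$-fair if $\rho(p,C)\le\alpha\delta(p)$ for all $p\in P$.

We fix $\alpha$ and put $r(p)=\alpha\delta(p)$. As in Cui, Feng, and Huang (2026), we assume that an $\alpha$-fair set of at most $k$ centers in $\mathbb R^d$ exists. Let $C^*$ be a cheapest such set, and let $\mathrm{OPT}=\mathrm{cost}(P,C^*)$. Running times count real arithmetic operations and, as in that paper, treat the radii as given. Theorems 1 and 3 hold for arbitrary radii $r(p)\ge0$. Throughout, $\varepsilon\in(0,1]$.

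**Definition 3 (Bicriteria Approximation).** A set $C$ of at most $k$ centers is a $(\beta,\eta)$-bicriteria approximation if $\mathrm{cost}(P,C)\le\beta\cdot\mathrm{OPT}$ and $\rho(p,C)\le\eta\, r(p)$ for all $p\in P$.

We use the centroid identity and Minkowski's inequality in the following standard forms.

**Lemma 1.** *Let $Q$ be a weighted set.*

1. *For every point $c$, $\mathrm{cost}(Q,c)=\mathrm{cost}(Q,\mu(Q))+w(Q)\rho^2(c,\mu(Q))$.*
2. *Moving each $q\in Q$ to a point $q'$ changes $\sqrt{\mathrm{cost}(Q,C)}$ by at most $\big(\sum_q w(q)\rho^2(q,q')\big)^{1/2}$.*

All our algorithms begin with the greedy anchor selection used by Mahabadi and Vakilian (2020).

---

**Algorithm 1: Anchor Selection**

**Input:** $P$, radii $r$, separation $\gamma\ge\sqrt3$.

1. Set $A\leftarrow\emptyset$, with all points unmarked.
2. While an unmarked point exists, add an unmarked point $a$ of least radius to $A$, and mark every $p$ with $\rho(p,a)\le\gamma r(p)$.
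3. Return $A$.

---

Following Cui, Feng, and Huang, we call $C$ *$\theta$-feasible* if it meets $B(a,\theta r(a))$ for every $a\in A$. In particular, $C^*$ is $1$-feasible.

**Lemma 2.** *The anchors have the following properties.*

1. *Each $p\in P$ has an anchor $a$ with $r(a)\le r(p)$ and $\rho(p,a)\le\gamma r(p)$. Hence every $\theta$-feasible $C$ satisfies $\rho(p,C)\le(\gamma+\theta)r(p)$.*
2. *Distinct anchors satisfy $\rho(a,b)>\gamma\max\{r(a),r(b)\}$.*
3. *If a point lies in $m\ge2$ of the balls $B(a,\theta r(a))$, then $\gamma^2(m-1)<2\theta^2m$. In particular, no point lies in three of them when $\gamma\ge\sqrt3\,\theta$.*
4. *$|A|\le2k$, and Algorithm 1 takes $O(ndk)$ time.*

*Proof.* For (1), take the anchor that first marks $p$. For (2), the later anchor has the larger radius and was not marked by the earlier one.

For (3), let $x$ lie in the balls of $a_1,\dots,a_m$, and put $\Sigma=\sum_i r(a_i)^2$. By (2) and Lemma 1,
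$$\frac{\gamma^2(m-1)}2\,\Sigma<\sum_{i<j}\rho^2(a_i,a_j)\le m\sum_i\rho^2(a_i,x)\le m\theta^2\,\Sigma .$$
This forces $\Sigma>0$, and we divide by $\Sigma$.

For (4), $C^*$ meets every ball $B(a,r(a))$, and each center meets at most two. Each iteration takes $O(nd)$ time. ∎

## Edge-Cover Rounding Algorithm

In this section we prove the main result. Put $\sigma=1+\varepsilon$ and $\kappa=\varepsilon/16$, and fix $\gamma\ge\sqrt3\,\sigma$. Algorithm 2 has three stages. Steps 1–2 reduce the instance to size $\mathrm{poly}(k)$, Step 3 solves a relaxation, and Steps 4–6 round it.

---

**Algorithm 2: Edge-Cover Rounding**

**Input:** $P$, $k$, radii $r$, parameters $\varepsilon,\gamma$.

1. Compute anchors $A$ by Algorithm 1.
2. Compute a weighted summary $H$ and a candidate set $F$.
3. Solve the truncated relaxation (LP) as in Lemma 5.
4. Filter $H$ to a set $J$ of representatives, with penalties $v_j$.
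5. Pair nearby representatives. Put the member of each pair with the larger penalty into $K$.
6. Return a $\sigma$-feasible set $C$ with $K\subseteq C\subseteq F$ and $|C|\le k$ that minimizes $\sum_{j\in J\setminus C}v_j$.

---

**The reduced instance.** Aggarwal, Deshpande, and Kannan (2009) show that $D^2$-sampling finds $O(k)$ points in $O(ndk)$ time whose cost, with probability at least $0.03$, is at most $20$ times the unconstrained $k$-means optimum. We run it $100$ times and keep the cheapest set $H$. With probability at least $0.95$,
$$\mathrm{cost}(P,H)\le20\,\mathrm{OPT}. \tag{1}$$
Assign every point of $P$ to a nearest point of $H$, and let $w(h)$ count the points assigned to $h$. If (1) holds, Lemma 1 gives
$$\mathrm{cost}(H,C^*)\le(1+\sqrt{20})^2\,\mathrm{OPT}\le30\,\mathrm{OPT}. \tag{2}$$

For each pair of distinct anchors whose balls $B(a,r(a))$ and $B(b,r(b))$ intersect, the point
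$$f_{ab}=\frac{r(b)\,a+r(a)\,b}{r(a)+r(b)}$$
lies in both. Let $F$ consist of $H$, $A$, and these points, so that $|F|=O(k^2)$.

**Definition 4 (Truncation Radius).** For $x\in\mathbb R^d$, let $t(x)=\kappa\min_{a\in A}\big(\rho(x,a)+\sigma r(a)\big)$.

The next lemma shows that truncating distances at $t$ loses a bounded factor, while moving a center by about $t$ barely affects fairness.

**Lemma 3.** *The function $t$ is $\kappa$-Lipschitz. Moreover:*

1. *If $C$ is $\sigma$-feasible, then $\rho(x,C)\le t(x)/\kappa$ for every $x$.*
2. *If $x\in B(a,\sigma r(a))$ for an anchor $a$, then $t(x)\le\varepsilon r(a)/4$.*

*Proof.* A minimum of $1$-Lipschitz functions is $1$-Lipschitz. Part (1) is the triangle inequality through the minimizing anchor. For (2), $t(x)\le2\kappa\sigma r(a)\le4\kappa r(a)$. ∎

Linear objectives over feasible sets can be optimized exactly. This is a known property of edge covers with a cardinality constraint (Schrijver 2003; Lee, Nagarajan, and Wang 2021). We prove the form we need.

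**Lemma 4.** *Let $\theta\in[1,\sigma]$, $K\subseteq F$, and $c:F\to\mathbb R$. Let $g(m)$ be the minimum of $\sum_{f\in X}c(f)$ over $\theta$-feasible sets $X$ with $K\subseteq X\subseteq F$ and $|X|=m$. Then $g$ is defined on an integer interval ending at $|F|$, and it is convex there. A minimizer for each $m$ can be found in $\mathrm{poly}(k)$ time.*

*Proof.* Say that $f$ covers $a$ if $\rho(f,a)\le\theta r(a)$. By Lemma 2(3), each $f$ covers at most two anchors. The set $F$ is feasible because it contains $A$, and supersets of feasible sets are feasible. This gives the interval.

To compute $g(m)$, we may assume $2m\ge|A|$. Build a graph on the anchors, $2m-|A|$ dummy vertices, and two copies of each $f\in F$. Join the two copies of $f$ at cost $0$, unless $f\in K$. Join each copy of $f$, at cost $c(f)/2$, to every dummy and to every anchor that $f$ covers.

In a perfect matching, exactly $m$ candidates have copies that are not matched to each other. These candidates contain $K$, cover $A$, and have the same cost as the matching. Conversely, given a feasible $X$, match each anchor to a copy of a member that covers it. Match the remaining copies of members to dummies, and the copies of each non-member to each other. So a minimum-cost perfect matching computes $g(m)$.

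For convexity, let $X$ and $X'$ attain $g(m+1)$ and $g(m-1)$. For each anchor not covered by $X\cap X'$, choose one element of $X\setminus X'$ and one of $X'\setminus X$ that cover it, and link them. This bipartite multigraph on $X\triangle X'$ has maximum degree two, so its components are paths, possibly trivial, and even cycles. Since $|X|>|X'|$, some component $D$ has exactly one more vertex in $X$ than in $X'$. Both $X\triangle D$ and $X'\triangle D$ are feasible, contain $K$, and have size $m$. Their costs sum to $g(m+1)+g(m-1)$, so this sum is at least $2g(m)$. ∎

**The relaxation.** Let $\mathcal Y\subseteq[0,1]^F$ be the convex hull of the indicator vectors of the $(1+\varepsilon/2)$-feasible subsets of $F$ of size at most $k$. Consider
$$
\begin{aligned}
\text{minimize}\quad&\sum_{h\in H}w(h)L_h,\quad\text{where } L_h=x_{h0}\,t(h)^2+\sum_{f\in F}x_{hf}\,\rho^2(h,f),\\
\text{subject to}\quad&x_{h0}+\sum_{f\in F}x_{hf}=1,\qquad x_{hf}\le y_f,\qquad x\ge0,\qquad y\in\mathcal Y.
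\end{aligned}\tag{LP}
$$

**Lemma 5.** *A feasible solution of (LP) with value $\Lambda\le8\,\mathrm{cost}(H,C^*)$ can be found in $\mathrm{poly}(k)$ time.*

*Proof.* We first exhibit an integral solution. For $o\in C^*$, let $h_o$ be its nearest point in $H$.

- If $\rho(o,h_o)\le t(o)$, replace $o$ by $h_o$.
- Otherwise, consider the at most two balls $B(a,r(a))$ that contain $o$. Replace $o$ by $f_{ab}$ if there are two, by $a$ if there is one, and discard it if there are none.

By Lemma 3(2), the resulting set $X^*\subseteq F$ is $(1+\varepsilon/2)$-feasible. It has at most $k$ elements.

Let $h\in H$ have nearest optimal center $o$. In the first case, $\rho(h,h_o)\le2\rho(h,o)$. In the second case,
$$\rho(h,o)\ge\rho(h_o,o)>t(o)\ge t(h)-\kappa\rho(h,o),$$
so $t(h)\le2\rho(h,o)$. Thus $X^*$ gives an integral solution of value at most $4\,\mathrm{cost}(H,C^*)$.

Guess the largest objective coefficient $\Gamma$ that this solution uses. There are $\mathrm{poly}(k)$ choices. Fix to zero all variables with larger coefficients. If $\Gamma>0$, round the other coefficients up to multiples of $\Gamma/|H|$. The value of the integral solution grows by at most $\Gamma$, so it at most doubles. After scaling, all coefficients are integers between $0$ and $|H|$.

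Lemma 4 optimizes any linear function over the $0/1$ polytope $\mathcal Y$ in polynomial time. Optimization and separation are polynomially equivalent for rational polytopes (Grötschel, Lovász, and Schrijver 1988). We therefore have a separation oracle for $\mathcal Y$ and can solve the rounded program in $\mathrm{poly}(k)$ time. Among all guesses, keep the solution of least true value. ∎

**Filtering and pairing.** Scan $H$ in nondecreasing order of $L_h$. If an existing representative $j$ satisfies $\rho^2(h,j)\le8L_h$, assign $h$ to $j$. Otherwise make $h$ a representative and assign it to itself. Let $J$ be the set of representatives, and let $W_j$ be the weight assigned to $j$. Then
$$\sum_{j\in J}W_jL_j\le\Lambda,\qquad \rho^2(j,j')>8\max\{L_j,L_{j'}\}\quad\text{for distinct } j,j'\in J. \tag{3}$$

For $j\in J$, let $\nu_j=\rho(j,J\setminus\{j\})$, with $\nu_j=\infty$ if $|J|=1$. Define
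$$\ell_j=\min\{\nu_j,t(j)\},\qquad v_j=W_j\ell_j^2,$$
$$U_j=\{f\in F:\rho(f,j)<\ell_j/2\},\qquad z_j=\max\{0,\,1-y(U_j)\}.$$
The sets $U_j$ are disjoint. In (LP), at least a fraction $z_j$ of $j$ is assigned outside $U_j$ or to $x_{j0}$, and that fraction pays at least $(\ell_j/2)^2$ per unit. Hence
$$z_j\ell_j^2\le4L_j,\qquad\text{and so}\qquad\sum_{j\in J}v_jz_j\le4\Lambda. \tag{4}$$

Call two distinct representatives *eligible* if $\rho(j,j')\le\min\{t(j),t(j')\}$. Scan the eligible pairs in nondecreasing order of distance, and select a pair when neither member is already paired. From each selected pair, put the member with the larger $v_j$ into $K$, breaking ties arbitrarily. A paired representative has $\ell_j=\nu_j$, so (3) and (4) give $z_j<1/2$.

The next lemma shows that the penalties bound the true cost.

**Lemma 6.** *If $C\supseteq K$ is $\sigma$-feasible, then $\sum_{j\in J}W_j\rho^2(j,C)\le(4/\kappa^2)\sum_{j\in J\setminus C}v_j$.*

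*Proof.* It suffices to show that $\rho(j,C)\le2\ell_j/\kappa$ for each $j$. If $\nu_j>t(j)/2$, then $\ell_j\ge t(j)/2$, and Lemma 3(1) applies.

Otherwise $\ell_j=\nu_j$. Let $j'$ be the nearest other representative. Then $t(j')\ge t(j)-\kappa\nu_j\ge\nu_j$, so $\{j,j'\}$ is eligible. By the greedy rule, $j$ or $j'$ belongs to a selected pair of length at most $\nu_j$. The member of that pair in $K$ is within $2\nu_j=2\ell_j$ of $j$. ∎

The key step is that the penalties can be rounded without loss and without extra centers.

**Lemma 7.** *Step 6 has a solution $C$, which can be found in $\mathrm{poly}(k)$ time and satisfies $\sum_{j\in J\setminus C}v_j\le4\Lambda$.*

*Proof.* Since $y\in\mathcal Y$, there is a random $(1+\varepsilon/2)$-feasible set $X\subseteq F$ with $|X|\le k$ and $\Pr[f\in X]=y_f$. For the analysis, we construct a random set $R\subseteq J$.

- An unpaired $j$ joins $R$ with probability exactly $1-z_j$, and it always joins when $X\cap U_j\ne\emptyset$. This is possible because $\Pr[X\cap U_j\neq\emptyset]\le\min\{1,y(U_j)\}=1-z_j$.
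- For a selected pair $\{j,j'\}$ with $j\in K$, the point $j$ always joins $R$. The point $j'$ joins with probability $1-z_j-z_{j'}>0$.

Let $C'=\big(X\setminus\bigcup_jU_j\big)\cup R$. It contains $K$. We check its size, penalty, and feasibility.

*Size.* We have $\mathbb E|R|=\sum_j(1-z_j)\le\sum_jy(U_j)$. The sets $U_j$ are disjoint, so $\mathbb E|C'|\le y(F)\le k$.

*Penalty.* An unpaired $j$ contributes at most $v_jz_j$ in expectation. A pair contributes at most $v_{j'}(z_j+z_{j'})\le v_jz_j+v_{j'}z_{j'}$. By (4), the expected penalty is at most $4\Lambda$.

*Feasibility.* Fix an anchor $a$ and a point $f\in X$ with $\rho(f,a)\le(1+\varepsilon/2)r(a)$. If $f$ lies in no $U_j$, then $f\in C'$. If $f\in U_j$, then $R$ contains $j$ or its partner, so $\rho(f,R)\le\frac32t(j)$. The Lipschitz property gives $t(j)\le t(f)+\kappa t(j)/2$, and therefore $\frac32t(j)\le2t(f)$. By Lemma 3(2), $\rho(f,R)\le\varepsilon r(a)/2$. So $C'$ is $\sigma$-feasible in every outcome.

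Now apply Lemma 4 with $\theta=\sigma$, with $c(j)=-v_j$ on $J$, and with $c=0$ elsewhere. Up to the additive constant $\sum_jv_j$, the value $g(m)$ is the least penalty with $m$ centers. Extend $g$ linearly between integers. It is convex, and it is nonincreasing because $c\le0$. By Jensen's inequality,
$$g(\min\{k,|F|\})\le g(\mathbb E|C'|)\le\mathbb E\,g(|C'|)\le\mathbb E\sum_{f\in C'}c(f).$$
The minimizer of size $\min\{k,|F|\}$ therefore has penalty at most $4\Lambda$. ∎

Combining the lemmas gives the guarantee of Algorithm 2.

**Proposition 1.** *For any $\gamma\ge\sqrt3\,\sigma$, Algorithm 2 returns a $\sigma$-feasible set $C$ of at most $k$ centers in $O(ndk+\mathrm{poly}(k))$ time. With probability at least $0.95$, $\mathrm{cost}(P,C)=O(1/\varepsilon^2)\cdot\mathrm{OPT}$.*

*Proof.* Move $P$ to $H$, and then move $H$ to $J$. The second move has total weighted squared length at most $8\Lambda$. By Lemmas 1, 6, and 7,
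$$\sqrt{\mathrm{cost}(P,C)}\le\sqrt{\mathrm{cost}(P,H)}+\sqrt{8\Lambda}+\frac{64}{\varepsilon}\sqrt\Lambda .$$
When (1) holds, Lemma 5 and (2) give $\Lambda\le240\,\mathrm{OPT}$, which proves the cost bound.

Computing $A$, $H$, the weights, and all distances within $A\cup H$ takes $O(ndk)$ time. Each $f_{ab}$ is a convex combination of two anchors, so its distance to a point of $A\cup H$ follows from these distances in constant time. The other steps take $\mathrm{poly}(k)$ time, and writing the output takes $O(kd)$ time. ∎

**Theorem 1.** *For every $\varepsilon\in(0,1]$, an $(O(1/\varepsilon^2),\,1+\sqrt3+\varepsilon)$-bicriteria approximation for individually fair $k$-means can be computed with probability at least $0.95$ in $O(ndk+\mathrm{poly}(k))$ time. The polynomial and the hidden constants do not depend on $\varepsilon$, $\alpha$, $d$, or the aspect ratio.*

*Proof.* Apply Proposition 1 with $\gamma=\sqrt3\,\sigma$. By Lemma 2(1), the fairness factor is $\gamma+\sigma=(1+\sqrt3)(1+\varepsilon)$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

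## Center Relocation for Larger Fairness Parameters

So far we have not used the definition of $\delta$. We now use it to move centers closer to their anchors. At $\alpha=2$, where a fair solution always exists (Jung, Kannan, and Lutz 2020), this gives fairness factor $2.5+\varepsilon$.

Assume $\alpha\ge1$. Run Algorithm 2 with $\gamma=2\sigma$ to obtain $C$. By Lemma 2(2), the zones $B(a,\sigma r(a))$ are now disjoint. Call an anchor *far* if $\rho(a,C)>\sigma\delta(a)$. A far anchor has $\delta(a)>0$, because $C$ meets its zone. For each far anchor $a$, choose a center $c_a\in C$ in its zone and move it to $a$. Let $\widehat C$ be the result.

**Lemma 8.** *If $a$ is far, then $B(c_a,\delta(a)/5)$ contains fewer than $\lceil n/k\rceil$ points of $P$.*

*Proof.* Otherwise, any point $q\in P$ in that ball has $\delta(q)\le\frac25\delta(a)$. Lemma 2(1) gives an anchor $b$ with $r(b)\le\frac25r(a)$ and $\rho(q,b)\le\frac45\sigma r(a)$. Then $b\ne a$, and
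$$\rho(a,b)\le\sigma r(a)+\tfrac15\delta(a)+\tfrac45\sigma r(a)\le2\sigma r(a).$$
This contradicts Lemma 2(2). ∎

**Theorem 2.** *For $\alpha\ge1$ and $\varepsilon\in(0,1]$, an $(O(\alpha^2/\varepsilon^4),\,2+1/\alpha+\varepsilon)$-bicriteria approximation can be computed with probability at least $0.95$ in $O(ndk+\mathrm{poly}(k))$ time.*

*Proof.* If $a$ is not far, its nearest center lies in its own zone and is not moved. So every anchor satisfies $\rho(a,\widehat C)\le\sigma\delta(a)$. Lemma 2(1) then gives $\rho(p,\widehat C)\le\sigma(2+1/\alpha)r(p)$ for every $p$.

Only points served by a moved center can become more expensive. If $q$ is served by $c_a$, its distance grows by at most $2\alpha\delta(a)$. If $\rho(q,c_a)>\delta(a)/5$, its distance therefore grows by a factor of at most $1+10\alpha$.

By Lemma 8, fewer than $\lceil n/k\rceil$ other points are served by $c_a$, and each of them now pays at most $9\alpha^2\delta(a)^2$. The ball $B(a,\delta(a))$ contains at least $\lceil n/k\rceil$ points. Since $a$ is far, each of those paid at least $\varepsilon^2\delta(a)^2$ under $C$. These balls are disjoint, so
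$$\mathrm{cost}(P,\widehat C)\le\big((1+10\alpha)^2+9\alpha^2/\varepsilon^2\big)\,\mathrm{cost}(P,C).$$
Relocation takes $O(k^2d)$ time. Apply Proposition 1 and replace $\varepsilon$ by $\varepsilon/3$. ∎

## Multi-Swap Local Search Independent of Aspect Ratio

In this section we lower the cost ratio. Put $\xi=\varepsilon/100$, $T=\lceil67/\xi\rceil$, and $\tau=67(T+1)$. Solutions are multisets of exactly $k$ centers, and copies of a point count as distinct centers. We use $\gamma=5.7$, so the balls $B_a=B(a,r(a))$ are disjoint and $|A|\le k$.

A weighted set $Q$ is a *$\xi$-coreset* if $\mathrm{cost}(Q,C)\in(1\pm\xi)\,\mathrm{cost}(P,C)$ for every set $C$ of $k$ centers. Given an $O(1)$-approximate $k$-means solution, sensitivity sampling yields a $\xi$-coreset of size $\mathrm{poly}(k/\xi)$ with constant probability (Bansal et al. 2024, Theorem 1). The algorithm of Lattanzi and Sohler (2019) supplies such a solution with constant probability within $O(ndk^3)$ time.

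---

**Algorithm 3: Anchored Multi-Swap Local Search**

**Input:** $P$, $k$, radii $r$, parameter $\varepsilon$.

1. Compute anchors $A$ with $\gamma=5.7$, and a $\xi$-coreset $Q$.
2. Let $M$ be the set of unweighted means of all multisets of $\lceil\xi^{-2}\rceil$ points of $Q$. Let $G$ consist of $M$ and the projections of $M$ onto each ball $B_a$.
3. Let $S$ be any $1$-feasible solution from $G$.
4. While replacing at most $\tau$ centers of $S$ by points of $G$ gives a $1$-feasible $S'$ with $\mathrm{cost}(Q,S')<(1-\xi/k)\,\mathrm{cost}(Q,S)$, set $S\leftarrow S'$.
5. Return $S$.

---

We first show that $G$ contains a good feasible solution. The sampling argument is that of Inaba, Katoh, and Imai (1994).

**Lemma 9.** *There is a $1$-feasible solution $O$ from $G$ with $\mathrm{cost}(Q,O)\le(1+\xi)^2\,\mathrm{cost}(Q,C^*)$.*

*Proof.* Consider $c\in C^*$. Let $\Pi$ be the projection onto $B_a$ if $c\in B_a$, and the identity if $c$ lies in no such ball. If $c$ serves no point of $Q$, replace it by $\Pi(m)$ for any $m\in M$.

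Otherwise, let its cluster have weight $W$, centroid $\mu$, and cost $V$ about $\mu$. The mean of $\lceil\xi^{-2}\rceil$ independent weighted samples from the cluster has expected squared distance at most $\xi^2V/W$ from $\mu$. So some $m\in M$ has $W\rho^2(m,\mu)\le\xi^2V$. Replace $c$ by $\Pi(m)$. Since $\Pi$ is $1$-Lipschitz,
$$\rho(\Pi(m),\mu)\le\rho(m,\mu)+\rho(\Pi(\mu),\mu)\le\rho(m,\mu)+\rho(c,\mu).$$
By Lemma 1, the new cost of the cluster is at most
$$V+\big(\xi\sqrt V+\sqrt W\rho(c,\mu)\big)^2\le(1+\xi)^2\big(V+W\rho^2(c,\mu)\big).$$
Every ball $B_a$ still contains a center. Pad the solution to size $k$. ∎

Fix this $O$ and the output $S$. Write $\mathrm{opt}=\mathrm{cost}(Q,O)$ and $\mathrm{alg}=\mathrm{cost}(Q,S)$. Let $o(q)\in O$ and $s(q)\in S$ be the centers nearest to $q$. Let $Q_o=\{q:o(q)=o\}$, and let $\mu_o$ be its centroid, with $\mu_o=o$ if $Q_o$ is empty. For each anchor, choose $s_a\in S\cap B_a$ and $o_a\in O\cap B_a$. The centers of $S$ other than the $s_a$ are *free*.

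**Definition 5 (Capture Map).** For $o\in O$, let $\pi_0(o)$ be the center of $S$ nearest to $\mu_o$. If $o=o_a$ and $\rho(\pi_0(o),a)>4r(a)$, set $\pi(o)=s_a$. Otherwise set $\pi(o)=\pi_0(o)$.

The exception limits how many anchors one center can affect, and the next lemma shows that it is affordable.

**Lemma 10.** *Each $\pi(o_a)$ is either $s_a$ or a free center, and each free center equals $\pi(o_a)$ for at most $66$ anchors. Moreover,*
$$\sum_{q\in Q}w(q)\,\rho^2\big(q,\pi(o(q))\big)\le5\,\mathrm{opt}+\tfrac43\,\mathrm{alg}.$$

*Proof.* We always have $\pi(o_a)\in B(a,4r(a))$. For $b\ne a$, Lemma 2(2) gives $\rho(s_b,a)>4.7\,r(a)$, so $\pi(o_a)\ne s_b$. If a point lies in $m\ge 2$ of the balls $B(a,4r(a))$, Lemma 2(3) gives $32.49(m-1)<32m$, so $m\le66$.

Fix $o$ with $Q_o\neq\emptyset$. Put $W=w(Q_o)$, $V=\mathrm{cost}(Q_o,\mu_o)$, $u=\rho(\mu_o,o)$, and $v=\rho(\mu_o,S)$. For $q\in Q_o$,
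$$v^2\le\big(\rho(\mu_o,q)+\rho(q,S)\big)^2\le4\rho^2(\mu_o,q)+\tfrac43\rho^2(q,S).$$
Hence $Wv^2\le4V+\frac43\mathrm{cost}(Q_o,S)$.

We claim that $\rho^2(\mu_o,\pi(o))\le5u^2+v^2$. This is clear if $\pi(o)=\pi_0(o)$. Otherwise $o=o_a$ and $u+v\ge\rho(o,\pi_0(o))>3r(a)$. Then
$$\rho(\mu_o,s_a)\le u+2r(a)\le\frac{5u+2v}3 .$$
The claim follows because $5u^2+v^2-\frac19(5u+2v)^2=\frac59(2u-v)^2\ge0$.

By Lemma 1,
$$\mathrm{cost}(Q_o,\pi(o))\le V+5Wu^2+Wv^2\le5\,\mathrm{cost}(Q_o,o)+\tfrac43\,\mathrm{cost}(Q_o,S).$$
Sum over $o$. ∎

A *test swap* is a pair $(X,Y)$ with $X\subseteq S$, $Y\subseteq O$, and $1\le|X|=|Y|\le\tau$, such that $\pi^{-1}(X)\subseteq Y$ and $o_a\in Y$ whenever $s_a\in X$. Replacing $X$ by $Y$ preserves $1$-feasibility. The following weighting adapts that of Arya et al. (2004) to blocks of centers.

**Lemma 11.** *There are nonnegatively weighted test swaps in which each $o\in O$ has total weight in $[1,1+\xi]$, and each $s\in S$ has total weight at most $1+\xi$.*

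*Proof.* Partition $S$ into blocks. Each free center $s$ forms a block together with all $s_a$ such that $\pi(o_a)=s$. Each remaining $s_a$ has $\pi(o_a)=s_a$ and forms a block alone. Every block $X$ has at most $67$ centers, and $s_a\in X$ implies $o_a\in\pi^{-1}(X)$.

Define the excess of $X$ as $|\pi^{-1}(X)|-|X|$. It is at least $-1$, since a block has at most one free center. The excesses sum to zero. We can therefore partition the blocks into groups, each consisting of one block $X_0$ of excess $e\ge0$ and $e$ blocks $X_1,\dots,X_e$ of excess $-1$.

If $e\le T$, let $X=X_0\cup\dots\cup X_e$ and give the swap $(X,\pi^{-1}(X))$ weight $1$.

If $e>T$, give weight $1/e$ to the swap $(X_i,\pi^{-1}(X_i)\cup\{o\})$ for every $i\ge1$ and every $o\in\pi^{-1}(X_0)$. Each such $o$ gets total weight $1$, and the centers of $X_0$ get weight $0$. For $i\ge1$, the members of $X_i$ and of $\pi^{-1}(X_i)$ get weight $(e+|X_0|)/e\in[1,1+\xi]$. ∎

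**Theorem 3.** *With constant probability, Algorithm 3 computes a $(9+\varepsilon,\,6.7)$-bicriteria approximation for individually fair $k$-means. It runs in $O(ndk^3)+d\,(2k/\varepsilon)^{O(1/\varepsilon^3)}$ time, which is $O(nd\cdot\mathrm{poly}(k))$ for fixed $\varepsilon$.*

*Proof.* The output is $1$-feasible, so Lemma 2(1) gives fairness factor $6.7$.

For $q\in Q$, let $O_q$, $S_q$, and $R_q$ be its weighted squared distances to $o(q)$, $s(q)$, and $\pi(o(q))$. Note that $R_q\ge S_q$. Consider a test swap $(X,Y)$. Send $q$ to $o(q)$ if $o(q)\in Y$. If $o(q)\notin Y$ and $s(q)\in X$, send $q$ to $\pi(o(q))$, which stays open because $\pi^{-1}(X)\subseteq Y$. Since the algorithm has stopped,
$$-\frac\xi k\,\mathrm{alg}\le\sum_{q:\,o(q)\in Y}(O_q-S_q)+\sum_{q:\,s(q)\in X}(R_q-S_q).$$
Sum these inequalities with the weights of Lemma 11, whose total is at most $2k$. By Lemma 10,
$$-2\xi\,\mathrm{alg}\le(1+\xi)\,\mathrm{opt}-\mathrm{alg}+(1+\xi)\big(5\,\mathrm{opt}+\tfrac13\,\mathrm{alg}\big).$$
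This rearranges to $\mathrm{alg}\le\frac{18(1+\xi)}{2-7\xi}\,\mathrm{opt}$. Lemma 9 and the coreset property now give
$$\mathrm{cost}(P,S)\le\frac{18(1+\xi)^4}{(2-7\xi)(1-\xi)}\,\mathrm{OPT}\le(9+100\xi)\,\mathrm{OPT}=(9+\varepsilon)\,\mathrm{OPT},$$
where we used $\xi\le1/100$.

For the running time, $|G|=(2k/\varepsilon)^{O(1/\varepsilon^2)}$, and each iteration examines at most $\tau(k|G|)^\tau$ swaps. If a solution has positive cost, that cost lies in $[\Gamma,|Q|\Gamma]$, where $\Gamma$ is its largest term $w(q)\rho^2(q,s(q))$. There are at most $|Q||G|$ possible values of $\Gamma$. The search spends $O(1+(k/\xi)\log|Q|)$ iterations in each such interval, and it stops at cost zero. The number of iterations is thus $(2k/\varepsilon)^{O(1/\varepsilon^2)}$, regardless of the aspect ratio and the initial solution. ∎

## Conclusion

In Euclidean space of any dimension, individually fair $k$-means admits a constant cost ratio with fairness factor $1+\sqrt3+\varepsilon$, in time linear in the size of the data. A separate linear-time algorithm improves the $(62,7)$ guarantee to $(9+\varepsilon,6.7)$. Our results are theoretical, and we have not evaluated the algorithms experimentally. It remains open whether a small cost ratio can be combined with a fairness factor below $3$, and whether fairness factor $2+\varepsilon$ is achievable at constant cost when $\alpha=1$.
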